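# The Complexity of Gradient Sharing Is Determined by Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient methods can save work by sharing gradients among similar data points. Similarity has been modeled by neighborhoods, clusters, smoothness in the data and low-dimensional function spaces, each with its own algorithm and mostly without lower bounds. This paper determines the oracle complexity for every convex model of similarity on every data set. Let $N(\lambda)$ be the number of data points that a random quadrature rule needs to average gradient differences to accuracy $\lambda$. Minimizing a $\mu$-strongly convex, $L$-smooth average to relative accuracy $\epsilon$ then takes

$$N(\mu\epsilon)+\max_{\mu\le\lambda\le L}\sqrt{\lambda/\mu}\;N(\lambda)$$

gradients, up to a factor $(L/\mu)^{o(1)}\log(1/\epsilon)$ and a constant rescaling of $\epsilon$. For quadratic objectives the factor is polylogarithmic. The lower bound applies to all randomized algorithms. It comes from a tensor construction that turns any hard quadrature problem into a long sequence of them.

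## 1 Introduction

Training a model on $n$ data points amounts to computing

$$w^*=\arg\min_{w\in\mathbb R^d}f(w),\qquad f(w)=\frac1n\sum_{i=1}^n f_i(w).\tag{1}$$

We assume that $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and that $\kappa:=L/\mu\ge2$. The individual $f_i$ are differentiable but need not be convex. Cost is measured in evaluations of individual gradients $f_i'(w)$.

Variance reduced methods such as SVRG [12] and SAGA [8] treat the $f_i$ as unrelated. Hofmann, Lucchi, Lacoste-Julien and McWilliams [10] observed that the gradient at one data point also predicts the gradients at its neighbors. Sharing it gives corrections that are fresher but less accurate, and they proved linear convergence to a ball around $w^*$. Later work used clusters [2], local polynomial interpolation [11, 21] and least-squares fits in a function space [17]. These are upper bounds for particular methods. They leave open how much a given kind of similarity is worth, and how freshness should best be traded against accuracy.

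Lower bounds are known for unstructured sums. The dependence on $\kappa$ is $\sqrt{n\kappa}$ for convex $f_i$ [23], and $n^{3/4}\sqrt\kappa$ under mean-square smoothness [1, 24]. Those proofs assign each link of a chain to a few data points. A similarity assumption may forbid such localization altogether. Peng, Tang and Jia [19] recently used a dense construction for unstructured nonconvex sums. Paing and Jacot [18] study a related model in which the price of a gradient grows with its accuracy.

We make four contributions. First, we describe similarity by an arbitrary convex constraint on the Gram matrices of the gradients, and identify sharing schemes with quadrature rules. Second, we turn any family of such rules into an optimization algorithm. Third, as our main result, we prove a matching lower bound for every such constraint. Fourth, we evaluate the resulting formula. For instance, with smoothness $s$ on a $D$-dimensional grid of data, the coefficient of $\sqrt\kappa$ is $1+n^{3/4-s/(2D)}$, so it stops growing with $n$ exactly at $s=3D/2$.

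## 2 Sharing Algorithms

### 2.1 Definitions and Algorithms

**Similarity Classes.** A *field* is a tuple $g=(g_1,\dots,g_n)$ of vectors in a Euclidean space. We write $\bar g$ for its mean and $\Gamma(g)_{ij}:=\langle g_i-\bar g,g_j-\bar g\rangle$ for its centered Gram matrix.

**Definition 1.** A *similarity class* is a nonempty compact convex set $\mathcal K$ of centered Gram matrices. We write $\|g\|_{\mathcal K}\le t$ if $\Gamma(g)\preceq t^2\Gamma$ for some $\Gamma\in\mathcal K$.

Neighbor constraints $\|g_i-g_j\|\le\delta_{ij}$ on a connected graph define such a class. So do bounds on variances, on higher derivatives with respect to the data, on kernel norms and on the distance to a function space, in any bounded combination. A bound on $\|g\|_{\mathcal K}$ is preserved by adding a constant vector or applying a linear contraction.

With $f'_\bullet(w):=(f'_i(w))_i$, we consider all problems (1) that satisfy

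$$\|w^*\|\le R,\qquad \|f'_\bullet(0)\|_{\mathcal K}\le R,\qquad \|f'_\bullet(w)-f'_\bullet(u)\|_{\mathcal K}\le\|w-u\|\quad\forall w,u.\tag{2}$$

Thus gradients at different data points may drift apart linearly in $\|w\|$, as in the ridge regression bound of [10]. An oracle call at $(i,w)$ returns $f_i(w)$ and $f_i'(w)$. Let $T^*(\epsilon)$ be the least $T$ such that, in every dimension, some randomized algorithm with $T$ calls guarantees $\mathbf E\|\hat w-w^*\|^2\le\epsilon^2R^2$. The algorithm knows $\mathcal K,L,\mu,R$, and all other computation is free. Throughout, $\epsilon\le1/8$.

**Sharing Rules.** Suppose each data point copies the value of a representative neighbor, $\beta_j=g_{c(j)}$. The estimator $g_i-\beta_i+\bar\beta$, which has the form used in [10], is then a random affine combination of a few entries of $g$. We allow all such combinations.

**Definition 2.** A *rule* with $N$ nodes is a random $a\in\mathbb R^n$ with $\sum_ia_i=1$ and at most $N$ nonzero entries. It has *accuracy* $\lambda$ if $\mathbf E\|\sum_ia_ig_i-\bar g\|^2\le\lambda^2$ whenever $\|g\|_{\mathcal K}\le1$. Let $N(\lambda)$ be the least number of nodes that achieves accuracy $\lambda$, and let

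$$\Phi:=\max_{\mu\le\lambda\le L}\sqrt{\lambda/\mu}\;N(\lambda).$$

The maximum is read as a supremum if it is not attained. The function $N$ is nonincreasing, takes values in $[1,n]$, and involves no optimization. Applying a freshly drawn rule of accuracy $\nu$ to $f'_\bullet(w)-f'_\bullet(u)$ costs $2N(\nu)$ gradients. It gives an estimate $Q_\nu(w,u)$ with

$$\mathbf E\|Q_\nu(w,u)-(f'(w)-f'(u))\|^2\le\nu^2\|w-u\|^2.\tag{3}$$

The estimate may be biased.

**Outer Loop.** Let $w_\lambda(y,v)$ be the solution $w$ of

$$f'(w)-f'(y)+v+\lambda(w-y)=0.\tag{4}$$

For $v=f'(y)$ this is a proximal step from $y$. A *$(\lambda,\delta)$-solver* takes $(y,v)$ and returns a point whose root-mean-square distance from $w_\lambda(y,v)$ is at most $\delta\|w_\lambda(y,v)-y\|$.

Starting from $w=0$, we run stages $p=0,\dots,P-1$, where $P:=\lceil\log_2(1/\epsilon)\rceil$. Stage $p$ sets the pivot $\tilde w:=w$ and computes an estimate $\tilde v$ of $f'(\tilde w)$ with a rule of accuracy $2^{-p}\mu/100$. It then repeats, $\lceil3\lambda/\mu\rceil$ times,

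$$w\leftarrow\mathrm{Solve}\big(w,\ \tilde v+Q_{\mu/100}(w,\tilde w)\big).$$

**Nested Solver.** Fix $\rho\ge2$, and set $\lambda_j:=256\mu\rho^j$, $\delta:=1/(16\rho)$ and $k:=\lceil32\sqrt\rho\log\rho\rceil$. For $j\ge1$, $\mathrm{Solve}_j(y,v)$ returns $y-v/\lambda_j$ if $\lambda_j\ge L/\delta$. Otherwise it starts at $x_0=x_{-1}=y$ and returns $x_k$, where

$$u_t=x_t+\tfrac{\sqrt\rho-1}{\sqrt\rho+1}(x_t-x_{t-1}),\qquad x_{t+1}=\mathrm{Solve}_{j+1}\big(u_t,\ v+\lambda_j(u_t-y)+Q_{\mu\rho^{j-1}}(u_t,y)\big).\tag{5}$$

This uses every degree of freshness at once. Accurate corrections are refreshed rarely, and heavily shared ones often. The recursion combines accelerated proximal steps [15] with the nesting used in gradient sliding [13] and recursive preconditioning [20].

### 2.2 Analysis

Proofs are collected in the Appendix. We abbreviate $\ell:=\log(16\kappa)$.

**Lemma 1.** *If $\lambda\ge8\mu$ and $\delta^2\le\mu/(2\lambda)$, the outer loop with any $(\lambda,\delta)$-solver achieves $\mathbf E\|w-w^*\|^2\le\epsilon^2R^2$.*

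**Lemma 2.** *$\mathrm{Solve}_j$ is a $(\lambda_j,\delta)$-solver. One call of $\mathrm{Solve}_1$ uses at most $2\sum_jk^jN(\mu\rho^{j-1})$ gradients, where the sum is over $j\ge1$ with $\mu\rho^{j-1}\le L$.*

Each level of nesting loses a factor $O(\log\rho)$. For quadratic objectives we can avoid nesting. We use momentum of fractional order, in the manner of Bode's constant-phase feedback loop [5], together with a dyadic memory [9]. An entry that is kept for $h$ steps is computed to accuracy about $L/h^2$.

**Lemma 3.** *If $f$ is quadratic, there is a solver that meets the conditions of Lemma 1, has $\lambda=O(\ell^6\mu)$, and uses $O(\ell^5\Phi)$ gradients.*

Together these give the upper bound.

**Theorem 1.** *For every similarity class,*

$$T^*(\epsilon)\le\sum_{p<P}N\!\left(2^{-p}\mu/100\right)+\Xi\,P\,\big(\Phi+N(\mu/100)\big),$$

*where $\Xi=\exp(O(\sqrt{\ell\log\ell}))=\kappa^{o(1)}$. For quadratic $f$ one can take $\Xi=O(\ell^{11})$. All implied constants are absolute.*

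## 3 Limits of Sharing

An algorithm could choose data points adaptively, combine gradients nonlinearly, or reuse one quadrature for many steps. We show that none of this improves substantially on Theorem 1.

### 3.1 Hard Problems

**One Hard Field.** Since $\mathcal K$ is convex, a single vector-valued field defeats all small sets of nodes.

**Lemma 4.** *For every $\lambda>0$ there is a field $g$ with $\bar g=0$ and $\|g\|_{\mathcal K}\le1$ that has the following property. For every set $I$ of fewer than $N(\lambda)$ indices, there is a vector $y_I$ with $\|y_I\|\le1$ and $\langle y_I,g_i\rangle=\lambda$ for all $i\in I$.*

Adjoin a unit vector $e$ orthogonal to the space containing $g$, and call the enlarged space $H$. The vectors $\gamma_i:=e+9g_i/\lambda$ have mean $e$, but

$$e-y_I/9\ \perp\ \gamma_i\qquad\text{for all }i\in I.\tag{6}$$

So the span of fewer than $N(\lambda)$ of them is nearly orthogonal to their mean.

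**Tensor Chain.** Let $E:=\bigoplus_{j=0}^JH^{\otimes j}$. For $h\in H$, let $S_hu:=u\otimes h$ on the levels $j<J$, and let $S_h$ vanish on level $J$. These are truncations of the creation operators of free probability [22]. The transpose $S_h^\top$ contracts the last tensor factor with $h$. The map $h\mapsto S_h$ is linear, and $\|S_h\|\le\|h\|$. Define

$$f_i(w):=\tfrac12\langle w,A_iw\rangle-\langle b,w\rangle,\qquad A_i:=\Big(\mu+\frac\lambda9\Big)\mathrm{Id}-\frac\lambda{18}\big(S_{\gamma_i}+S_{\gamma_i}^\top\big),\tag{7}$$

with $b$ in level $0$. On the span of the tensors $e^{\otimes j}$, the average is the classical tridiagonal hard instance [16], of effective length $\sqrt{\lambda/\mu}$. A call at $i$, however, can only append the factor $\gamma_i$. Because $A_i$ is affine in $g_i$, the instance inherits the similarity constraints of $g$, whatever they are.

### 3.2 Analysis

**Increasing Words.** Every call can reach a new level, so the usual argument that tracks the last nonzero coordinate is of no use here. We also have to rule out cancellations among exponentially many accessible tensors. The next lemma does so.

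**Lemma 5.** *Fix indices $i_1,\dots,i_T$. Let $V_j$ be the span of all $\gamma_{i_{t_1}}\otimes\dots\otimes\gamma_{i_{t_j}}$ with $t_1<\dots<t_j$. If $j\ge4\lceil T/N(\lambda)\rceil$, then the orthogonal projection of $e^{\otimes j}$ onto $V_j$ has norm at most $1/2$.*

**Arbitrary Algorithms.** Random rotations are a standard way to remove span restrictions [6, 23]. We need a version for several non-commuting matrices.

**Lemma 6.** *Let $f_i(w)=\frac12\langle w,A_iw\rangle-\langle b_i,w\rangle$ on a Euclidean space $E$, and let $w^*$ minimize their strongly convex average. For a sequence $i_1,\dots,i_T$, set $Z_0=\{0\}$ and $Z_t=Z_{t-1}+A_{i_t}Z_{t-1}+\mathbb Rb_{i_t}$. Suppose that $\operatorname{dist}(w^*,Z_T)\ge\Delta$ for every sequence.*

*Let $m=2(T+1)\dim E$ and fix a unit vector $e_1\in\mathbb R^m$. Then every randomized algorithm with $T$ calls has mean squared error at least $\Delta^2/2$ on some rotation of the problem with data $(A_i\otimes\mathrm{Id}_m,\ b_i\otimes e_1)$.*

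We arrive at our main result.

**Theorem 2.** *For every similarity class,*

$$T^*(\epsilon)\ \ge\ \max\Big\{N(3\mu\epsilon),\ \tfrac1{68}\,\Phi\log(1/\epsilon)\Big\}.$$

*This holds even if all $f_i$ are quadratic.*

Theorem 1 is at most $O(\Xi\log(1/\epsilon))\,(N(\mu\epsilon/100)+\Phi)$, so the two theorems give the formula in the abstract. Its first term is the price of one sufficiently accurate gradient. The second says that, for every $\lambda$, one must pay for about $\sqrt{\lambda/\mu}$ quadratures of accuracy $\lambda$ per digit of the solution. This is the optimal trade-off between freshness and accuracy.

## 4 Applications

**Smoothness in the Data.** Let the data be $x_1,\dots,x_n\in[0,1]^D$, and let $s>0$. Consider the fields with $\|g_i-\bar g\|\le L$ that, on every cube of side $h$, lie within $Lh^s$ of a polynomial of degree less than $s$. Up to scaling, this includes all fields of Hölder smoothness $s$. Constants below depend on $s$ and $D$.

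**Corollary 1.** *Let $\eta:=2D/(D+2s)$. On a regular grid, $T^*(\epsilon)$ equals*

$$\min\{n,(\kappa/\epsilon)^\eta\}+\sqrt\kappa+\min\big\{\kappa^\eta,\ n^{\frac34-\frac s{2D}}\sqrt\kappa\big\}$$

*up to a factor $O(\Xi\log(1/\epsilon))$. If $s<3D/2$ and $(\kappa/\epsilon)^\eta\le n$, then $T^*(\epsilon)=\Theta((\kappa/\epsilon)^\eta)$. The upper bounds hold on every data set.*

The exponent $\eta$ is Bakhvalov's exponent for randomized integration [3]. For $s\le1$, nearest-neighbor control variates attain it [14]. It is always smaller than the exponent $2$ of SGD. It is also smaller than the exponent $D/s$ of [11], whose assumption is a Hölder bound on gradients that is uniform in $w$. When $(\kappa/\epsilon)^\eta\le n$, the costs of integration and of optimization add instead of multiplying.

**Function Spaces.** Suppose that, for each $k$, the fields lie within root-mean-square distance $Lk^{-\alpha}$ of fields whose coordinates belong to a known $k$-dimensional space containing the constants. This is the kind of structure used in [17]. By [7], a weighted least-squares fit from $O(k)$ random nodes has mean squared error within a constant factor of the best approximation. Sampling its residual at $k$ more nodes gives a rule of accuracy $O(Lk^{-\alpha-1/2})$. The upper bounds of Corollary 1 therefore hold with $\alpha$ in place of $s/D$.

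**Unstructured and Band-Limited Sums.** In the next two classes, the maximum in $\Phi$ occurs at an intermediate scale.

**Corollary 2.** *Consider the fields with $\|g_i-\bar g\|\le L$, and set $k=n$. Alternatively, take $n>2k$ equispaced points on a circle, and require in addition that $g$ is a trigonometric polynomial of degree at most $k$. In both cases, if $\kappa\ge\sqrt k$, then*

$$T^*(\epsilon)=\Omega\big(k^{3/4}\sqrt\kappa\log(1/\epsilon)\big),$$

*and this is tight up to a factor $O(\Xi)$.*

The first case shows that the rate of [1] is optimal even when each $f_i$ is $2L$-smooth. In the second case, a nonzero field vanishes at no more than $2k$ of the $n$ points, so localized constructions are unavailable for $n\gg k$.

**Convex Losses.** Theorem 1 covers convex $f_i$. The lower bound $N(3\mu\epsilon)$ uses convex $f_i$, and so does the bound $\Omega(\sqrt\kappa\log(1/\epsilon))$ obtained from $\mathcal K=\{0\}$. Our formula is therefore tight for convex losses whenever $\Phi=O(N(3\mu\epsilon)+\sqrt\kappa)$. In Corollary 1, this holds if $(\kappa/\epsilon)^\eta\le n$ or $s\ge3D/2$. In other regimes convexity of the $f_i$ can help, as the rate $\sqrt{n\kappa}$ shows.

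## 5 Conclusion

We have shown that the value of similarity among data points is captured by one function, the cost $N(\lambda)$ of quadrature. Optimal quadrature rules yield nearly optimal optimization methods, and hard quadrature problems yield hard optimization problems.

Our results concern oracle calls in unrestricted dimension, and they do not count the work of constructing the rules. Two questions remain open. One is whether the factor $\kappa^{o(1)}$ can be made polylogarithmic for non-quadratic objectives. The other is which quantity replaces $\Phi$, for a general class, when every $f_i$ is convex.

## A Appendix

We write $\|X\|_{L^2}:=(\mathbf E\|X\|^2)^{1/2}$. Rules and solvers use fresh randomness, so their guarantees hold conditionally on the past and combine by Minkowski's inequality. By monotonicity of $f'$, the map $v\mapsto w_\lambda(y,v)$ is $1/\lambda$-Lipschitz.

### Proof of Lemma 1

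Let $\theta:=\mu/\lambda\le1/8$ and $\pi:=w_\lambda(w,f'(w))$. Since $f'(\pi)=\lambda(w-\pi)$, strong convexity gives

$$(1+2\theta)\|\pi-w^*\|^2+\|\pi-w\|^2\le\|w-w^*\|^2.$$

We have $(1+2\theta)^{-1}+\delta^2\le1-\theta$. By Cauchy–Schwarz,

$$\|\pi-w^*\|+\delta\|\pi-w\|\le(1-\theta/2)\|w-w^*\|.$$

If the solver receives $v=f'(w)+\zeta$, its output $w^+$ therefore satisfies

$$\|w^+-w^*\|_{L^2}\le(1-\theta/2)\|w-w^*\|_{L^2}+2\|\zeta\|_{L^2}/\lambda.$$

Assume inductively that stage $p$ starts with $\|\tilde w-w^*\|_{L^2}\le R_p:=2^{-p}R$. By (2) and linearity of the rule, the pivot estimate has error at most

$$(2^{-p}\mu/100)(R+\|\tilde w\|_{L^2})\le3\mu R_p/100.$$

Let $r_t$ be the $L^2$ distance to $w^*$ after $t$ steps of the stage. Then (3) gives $\|\zeta\|_{L^2}\le\mu(4R_p+r_t)/100$, and so

$$r_{t+1}\le(1-0.48\,\theta)\,r_t+0.08\,\theta R_p.$$

After $\lceil3/\theta\rceil$ steps, $r_t\le(e^{-1.44}+1/6)R_p\le R_p/2$. ∎

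### Proof of Lemma 2

Write $w^\circ:=w_{\lambda_j}(y,v)$ and $r:=\|w^\circ-y\|$. If $\lambda_j\ge L/\delta$, then (4) gives $\|y-v/\lambda_j-w^\circ\|\le Lr/\lambda_j\le\delta r$. We continue by downward induction on $j$.

The point $w^\circ$ minimizes the $\lambda_j$-strongly convex function

$$\phi(w):=f(w)+\langle v-f'(y),w\rangle+\tfrac{\lambda_j}2\|w-y\|^2.$$

Put $\Lambda:=\lambda_{j+1}-\lambda_j$ and $\psi(u):=\min_w\{\phi(w)+\frac\Lambda2\|w-u\|^2\}$. This Moreau envelope is $\Lambda$-smooth and $\Lambda/\rho$-strongly convex, and its minimizer is $w^\circ$. Comparing optimality conditions shows that

$$u-\psi'(u)/\Lambda=w_{\lambda_{j+1}}(u,\phi'(u)).$$

Hence (5) is Nesterov's method on $\psi$ with errors, $x_{t+1}=u_t-\psi'(u_t)/\Lambda+\xi_t$.

Set $z_t:=x_{t-1}+\sqrt\rho\,(x_t-x_{t-1})$ and

$$\mathcal L_t:=\frac{2\rho}\Lambda\big(\psi(x_t)-\psi(w^\circ)\big)+\|z_t-w^\circ\|^2.$$

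An exact step from any state satisfies $\mathcal L_{t+1}\le(1-\rho^{-1/2})\mathcal L_t$ [4, 16]. The function $\sqrt{\psi-\psi(w^\circ)}$ is $\sqrt{\Lambda/2}$-Lipschitz, so the error $\xi_t$ changes $\sqrt{\mathcal L_{t+1}}$ by at most $\sqrt{2\rho}\,\|\xi_t\|$. With $a_t:=(\mathbf E\mathcal L_t)^{1/2}$ we get

$$a_{t+1}\le\Big(1-\frac1{2\sqrt\rho}\Big)a_t+\sqrt{2\rho}\,\|\xi_t\|_{L^2},\qquad a_0\le\sqrt{\rho+1}\;r.$$

The points $x_t$ and $z_t$, and their convex combination $u_t$, lie within $L^2$ distance $a_t$ of $w^\circ$. The rule in (5) has accuracy $\mu\rho^{j-1}=\delta^2\lambda_{j+1}$, so the estimate of $\phi'(u_t)$ has error at most $\delta^2\lambda_{j+1}(a_t+r)$. Also $\|\psi'(u_t)\|/\Lambda\le\|u_t-w^\circ\|$. The induction hypothesis gives

$$\|\xi_t\|_{L^2}\le\delta a_t+(1+\delta)\delta^2(a_t+r)\le2\delta a_t+2\delta^2r.$$

Since $\delta=1/(16\rho)$, it follows that $a_{t+1}\le(1-\frac1{4\sqrt\rho})a_t+2\sqrt{2\rho}\,\delta^2r$. Therefore

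$$a_k\le\rho^{-8}\sqrt{\rho+1}\;r+\delta r/\sqrt2\le\delta r.$$

Finally, level $j$ evaluates $Q_{\mu\rho^{j-1}}$ at most $k^j$ times, and only if $\mu\rho^{j-1}<L/16$. ∎

### Proof of Lemma 3

Let $\lambda:=C_0\ell^6\mu$, where the absolute constant $C_0$ is chosen last. Other constants $c,C$ do not depend on it. Put $\Lambda:=8(L+\lambda)$, $m:=\lambda/\Lambda$ and $B:=(f''+\lambda\,\mathrm{Id})/\Lambda$. The spectrum of $B$ lies in $[m,1/8]$, and $m\ge e^{-\ell}$. Using $Q_\nu(x,0)$, we can estimate $Bx$ with error $(\nu/\Lambda)\|x\|$.

We first construct a *pass* that, given $b$, returns $\bar x$ with $\|B\bar x-b\|_{L^2}\le\|b\|/2$.

**Fractional momentum.** Let $\alpha:=2-1/\ell$, and let $v_t=Bx_t-b+\zeta_t$ be the residual estimates specified below. With $x_t=0$ for $t\le0$, define the iterates by the generating function identity

$$(1-z)^\alpha x(z)=-z\,v(z).$$

This determines $x_{t+1}$ from $v_0,\dots,v_t$. With $K(z):=(1-z)^\alpha/z$,

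$$v(z)=G(z)\Big(\zeta(z)-\frac b{1-z}\Big),\qquad G:=K(K+B)^{-1}.$$

We claim that

$$|K(z)+a|\ge\frac c\ell\max\{|K(z)|,a\}\qquad\text{for }0<|z|<1,\ \ 0\le a\le\tfrac18.$$

If $|1-z|\ge1/2$, this follows from $|K|\ge1/4$. Otherwise assume $\operatorname{Im}z\ge0$, by symmetry, and put $\varphi:=-\arg(1-z)\in[0,\pi/2)$.

- If $\varphi\le\pi/6$, then $\arg K=-\alpha\varphi-\arg z\in[-\pi/2,0]$.
- If $\varphi>\pi/6$, write $K=(z+z^{-1}-2)(1-z)^{-1/\ell}$. The first factor lies in the lower half-plane, so $\arg K\in[-\pi+\pi/(6\ell),\pi/2]$.

In both cases $K$ makes an angle of at least $\pi/(6\ell)$ with the negative real axis, which proves the claim.

Thus $G$ is analytic in the unit disk, and $\|G(z)\|\le C\ell\min\{1,|1-z|^\alpha/m\}$. Consequently

$$\|G(z)\|/|1-z|\le C\ell\min\{m^{-1/\alpha},|\arg z|^{-1}\},\qquad m^{-1/\alpha}\le2m^{-1/2}.$$

Write $\|v\|_T^2:=\sum_{t<T}\mathbf E\|v_t\|^2$. Parseval's identity, applied with $\zeta$ truncated at time $T$, gives

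$$\|v\|_T\le C\ell\big(\|\zeta\|_T+m^{-1/4}\|b\|\big).\tag{8}$$

The second differences $d_t:=x_t-2x_{t-1}+x_{t-2}$ satisfy $d(z)=-z(1-z)^{1/\ell}v(z)$. Hence $\|d\|_T\le2\|v\|_T$.

**Dyadic memory.** We have $x_t=\sum_{s\le t}(t-s+1)d_s$. Split $\{1,\dots,t\}$ into dyadic blocks according to the binary expansion of $t$. A block $I$ of length $2^j$ that ends at $\tau$ contributes $p_I+(t-\tau)q_I$, where $t-\tau<2^j$ and

$$p_I:=\sum_{s\in I}(\tau-s+1)d_s,\qquad q_I:=\sum_{s\in I}d_s.$$

At time $\tau$ we estimate $Bp_I$ and $Bq_I$ with rules of accuracy $\nu_j:=\theta\Lambda4^{-j}$, and store the results. We form $v_t$ from these stored estimates.

The error that $I$ contributes at any one time has $L^2$ norm at most

$$2\theta\,2^{-j/2}\Big(\sum_{s\in I}\mathbf E\|d_s\|^2\Big)^{1/2}.$$

Each block is used at most $2^j$ times, and blocks of equal length are disjoint and used at different times. Summing over lengths,

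$$\|\zeta\|_T\le2\theta(1+\log_2T)\|d\|_T.$$

Take $T:=\lceil C_1\ell^2m^{-1/2}\rceil$ with $C_1$ large, so that $\log T=O(\ell)$. Then take $\theta:=c_1/\ell^2$ with $c_1$ small. The term in $\zeta$ on the right of (8) is then at most $\|v\|_T/2$. So the true residuals satisfy $\|v-\zeta\|_T\le C\ell m^{-1/4}\|b\|$. The average $\bar x$ of $x_0,\dots,x_{T-1}$ has residual at most $T^{-1/2}\|v-\zeta\|_T\le\|b\|/2$.

**Cost of a pass.** For large $C_0$, all accuracies satisfy $\nu_j\ge\theta\Lambda/T^2\ge c\lambda/\ell^6\ge\mu$. Blocks of length $2^j$ cost at most

$$4T2^{-j}N(\nu_j)\le C\ell^3\sqrt{\nu_j/\lambda}\;N(\nu_j)=O(\ell^3\Phi).$$

If $\nu_j>L$, the last step uses $N(\nu_j)\le N(L)$ and $\nu_j/\lambda\le16\kappa$. A pass therefore costs $O(\ell^4\Phi)$.

**Refinement.** The solver must approximate $x^\circ:=w_\lambda(y,v)-y$, which solves $\Lambda Bx=-v$. Starting from $x=0$, we repeatedly estimate the residual using $Q_\mu(x,0)$ and correct $x$ by one pass.

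Let $r:=\|\Lambda Bx+v\|_{L^2}$. Since $\|x\|_{L^2}\le\|x^\circ\|+r/\lambda$, one round gives

$$r^+\le\tfrac12r+\tfrac32\mu\|x\|_{L^2}\le\tfrac58r+\tfrac32\mu\|x^\circ\|.$$

Initially $r\le(L+\lambda)\|x^\circ\|$, so $O(\ell)$ rounds achieve $r\le5\mu\|x^\circ\|$. Then

$$\|x-x^\circ\|_{L^2}\le(5\mu/\lambda)\|x^\circ\|\le\sqrt{\mu/(2\lambda)}\,\|x^\circ\|.\qquad∎$$

### Proof of Theorem 1

Apart from its pivots, the outer loop makes $P\lceil3\lambda/\mu\rceil$ steps. Each costs $2N(\mu/100)$ plus one call of the solver.

The solver $\mathrm{Solve}_1$ meets the conditions of Lemma 1 with $\lambda/\mu=256\rho$, because $\rho\ge2$. Since $k\le34\sqrt\rho\log\rho$, Lemma 2 bounds its cost by

$$O\big(\sqrt\rho\,(34\log\rho)^{1+\ell/\log\rho}\,\Phi\big).$$

Choosing $\log\rho=\sqrt{\ell\log\ell}$ gives the first claim. For quadratic $f$, use Lemma 3 instead. ∎

### Proof of Lemma 4

If $N(\lambda)=1$, take $g=0$. Otherwise let $\mathcal A$ be the set of vectors $a$ with $\sum_ia_i=1$ and fewer than $N(\lambda)$ nonzero entries. For these, $\|\sum_ia_ig_i-\bar g\|^2=a^\top\Gamma(g)a$.

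Suppose that every $\Gamma\in\mathcal K$ admits some $a\in\mathcal A$ with $a^\top\Gamma a<\lambda^2$. By compactness, finitely many such $a$ suffice. The minimax theorem then gives a mixture of them with $\mathbf E\,a^\top\Gamma a<\lambda^2$ for all $\Gamma\in\mathcal K$. This contradicts the definition of $N(\lambda)$.

So some $\Gamma\in\mathcal K$ has $a^\top\Gamma a\ge\lambda^2$ on all of $\mathcal A$. Let $g$ be a mean-zero field with this Gram matrix. For nonempty $I$, let $\pi$ be the point of least norm in the affine hull of $\{g_i:i\in I\}$. Then $\|\pi\|\ge\lambda$, and $\langle\pi,g_i\rangle=\|\pi\|^2$ for $i\in I$. Take $y_I:=\lambda\pi/\|\pi\|^2$, and $y_\emptyset:=0$. ∎

### Proof of Lemma 5

Let $N:=N(\lambda)$ and $M:=\lceil T/N\rceil$. Extending the sequence only enlarges $V_j$, so assume $T=MN$. Split time into $M$ consecutive segments of length $N$. Let $I_b$ be the set of indices used at the first $N-1$ times of segment $b$. Define

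$$r_{2b-1}=r_{2b}:=y_{I_b}/9,\qquad q_l:=e-r_l\quad(1\le l\le2M).$$

Then $\|r_l\|\le1/9$ and $\|q_l\|\le10/9$.

Expand $e^{\otimes j}$ from left to right. Each term carries a counter $l$, initially $1$. While $l\le2M$, write the next factor as $e=q_l+r_l$, and increase the counter in the term that receives $q_l$. Once $l>2M$, leave the remaining factors equal to $e$. Call a term *complete* if it has received all of $q_1,\dots,q_{2M}$.

Every complete term is orthogonal to $V_j$. Suppose, to the contrary, that it has nonzero inner product with a spanning tensor. Let $\tau_1<\dots<\tau_{2M}$ be the times of the factors paired with $q_1,\dots,q_{2M}$. We show by induction that $\tau_{2b}>bN$. We know that $\tau_{2b-1}>(b-1)N$. By (6), $\tau_{2b-1}$ is not among the first $N-1$ times of segment $b$. Hence $\tau_{2b-1}\ge bN$, and $\tau_{2b}>bN$. For $b=M$ this contradicts $\tau_{2M}\le T$.

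There are at most $2^j$ incomplete terms. Each has fewer than $2M\le j/2$ factors of type $q$, and all its other factors are of type $r$. Their sum therefore has norm at most

$$2^j\Big(\frac{10}9\cdot\frac19\Big)^{j/2}=\Big(\frac{40}{81}\Big)^{j/2}\le\frac12.$$

Only these terms contribute to the projection. ∎

### Proof of Lemma 6

Rotate the problem by a Haar-distributed orthogonal map $U$ of $E\otimes\mathbb R^m$, and fix the random seed of the algorithm. The answer to a call $(i_t,w_t)$ is determined by

$$v_t:=U^\top w_t,\qquad U(A_{i_t}\otimes\mathrm{Id})v_t,\qquad U(b_{i_t}\otimes e_1).$$

Let $W_t$ be the span of $v_s$, $(A_{i_s}\otimes\mathrm{Id})v_s$ and $b_{i_s}\otimes e_1$ over $s\le t$. The products computed up to time $t$ reveal exactly the restriction of $U$ to $W_t$. By invariance of Haar measure, applied after each product, $U$ is conditionally a uniform isometry from $W_t^\perp$ onto $(UW_t)^\perp$.

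The component of $v_{t+1}$ in $W_t^\perp$, if nonzero, thus has a uniformly random direction. We may generate this direction by projecting a fresh standard Gaussian vector $z_{t+1}$ onto $W_t^\perp$. Then $v_{t+1}\in W_t+\mathbb Rz_{t+1}$. The same applies to the output, $v_{T+1}:=U^\top\hat w$.

View each $z_t$ as a matrix with $\dim E$ rows in $\mathbb R^m$. Let $Y$ be the span of all rows of $z_1,\dots,z_{T+1}$. Its law is rotation invariant, and $\dim Y\le m/2$. The space $E\otimes Y$ contains every $z_t$ and is invariant under every $A_i\otimes\mathrm{Id}$. By induction,

$$W_t\subseteq Z_t\otimes e_1+E\otimes Y,\qquad v_{T+1}\in Z_T\otimes e_1+E\otimes Y.$$

Let $y$ be the unit vector along the projection of $e_1$ onto $Y^\perp$. The contraction $\mathrm{Id}\otimes y^\top$ maps $v_{T+1}$ into $Z_T$, and maps $w^*\otimes e_1$ to $\langle y,e_1\rangle w^*$. Hence

$$\|\hat w-U(w^*\otimes e_1)\|\ge\langle y,e_1\rangle\,\Delta.$$

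Since $\mathbf E\langle y,e_1\rangle^2\ge1/2$, the claim follows by averaging over the seed and choosing a suitable $U$. ∎

### Proof of Theorem 2

Suppose that $T$ calls suffice.

**First term.** Apply Lemma 4 with $\lambda=3\mu\epsilon$. On $H$, set $A_i:=\mu\,\mathrm{Id}$ and $b_i:=R(\lambda e+g_i)$. Then $w^*=3\epsilon Re$. Condition (2) holds, and it continues to hold after the transformation in Lemma 6.

If $T<N(\lambda)$, let $I$ be the set of indices in a sequence of length $T$. The vector $e-y_I$ is orthogonal to $Z_T$ and has squared norm at most $2$. So $\operatorname{dist}(w^*,Z_T)^2\ge9\epsilon^2R^2/2$. Lemma 6 gives a mean squared error of at least $9\epsilon^2R^2/4$, which is a contradiction. Thus $T\ge N(3\mu\epsilon)$.

**Second term.** Fix $\lambda\in[\mu,L]$. By the first part $T\ge N(\lambda)$, so $M:=\lceil T/N(\lambda)\rceil\le2T/N(\lambda)$.

Consider (7). The mean $\bar A$ is obtained by replacing $\gamma_i$ with $e$, so its spectrum lies in $[\mu,\mu+2\lambda/9]\subseteq[\mu,L]$. Moreover,

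$$(A_i-\bar A)v=-\tfrac12(S_{g_i}+S_{g_i}^\top)v.$$

This is the image of $g_i$ under a linear map of norm at most $\|v\|$. So the last condition in (2) holds. The argument is unchanged by tensoring with $\mathrm{Id}_m$ and rotating. The field $f'_\bullet(0)$ is constant, so the second condition holds too.

Define $\omega>0$ by $\cosh\omega=1+9\mu/\lambda$. Then $\omega\le\sqrt{18\mu/\lambda}$. Let $w^*$ be the multiple of

$$\sum_{j=0}^J\sinh\big((J+1-j)\omega\big)\,e^{\otimes j}$$

that has norm $R$. The three-term recurrence for $\sinh$ shows that $b:=\bar Aw^*$ lies in level $0$, as required. As $J\to\infty$, the share of $\|w^*\|^2$ in the levels $j\ge4M$ tends to $\exp(-8M\omega)$. Choose $J$ so that the share is at least half of this.

For any index sequence, $Z_T\subseteq\bigoplus_jV_j$, where $V_0$ is level $0$. This follows by induction on time, because $S_{\gamma_{i_t}}$ appends a factor with a later time than all existing ones, and its transpose deletes the last factor. Lemma 5 now gives

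$$\operatorname{dist}(w^*,Z_T)^2\ge\tfrac38R^2\exp(-8M\omega).$$

By Lemma 6, $\epsilon^2\ge\frac3{16}\exp(-8M\omega)$. Since $\epsilon\le1/8$,

$$\log(1/\epsilon)\le8M\omega\le68\,\frac T{N(\lambda)}\sqrt{\mu/\lambda}.$$

Optimizing over $\lambda$ completes the proof. ∎

### Proof of Corollary 1

The Gram matrices of the class form a closed and bounded set. The set is convex, because the class contains $\sqrt t\,g\oplus\sqrt{1-t}\,g'$ whenever it contains $g$ and $g'$. We estimate $N$ as in [3].

For the upper bound, partition the domain into $k$ equal cubes. In each cube, restrict the polynomials of degree less than $s$ to the data points it contains. Choose interpolation nodes among these points that maximize the absolute determinant. By Cramer's rule, the Lagrange functions are bounded by $1$ on these data. The interpolant therefore has error $O(Lk^{-s/D})$ at every data point.

Add to its mean the average residual at $k$ independent uniform indices. This rule has $O(k)$ nodes and accuracy $O(Lk^{-1/\eta})$. Hence $N(\lambda)=O(\min\{n,(L/\lambda)^\eta\})$ for $\lambda\le L$.

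On a grid, take $k\le n$ disjoint congruent cubes of side $\Theta(k^{-1/D})$, each made of whole grid cells. On each cube, place a smooth bump of height $cLk^{-s/D}$ in its own coordinate direction. For small $c$, this field belongs to the class. Each coordinate of its mean is $\Omega(Lk^{-1-s/D})$. Any $k/2$ nodes miss half of the coordinates and leave an error of $\Omega(Lk^{-1/\eta})$. So the bound on $N$ is sharp.

For $\eta\le1/2$, the maximum in $\Phi$ is attained, up to constants, at $\lambda=L$. Otherwise it is attained at $\lambda=\max\{\mu,Ln^{-1/\eta}\}$. Theorems 1 and 2 give the displayed formula.

For the last claim, we have $\eta>1/2$. Choose a constant $\rho$ with $34\rho^{1/2-\eta}\log\rho\le1/2$. The sum in Lemma 2 is then $O(\kappa^\eta)$, and the total cost is

$$O\big((\kappa/\epsilon)^\eta+\kappa^\eta\log(1/\epsilon)\big)=O\big((\kappa/\epsilon)^\eta\big).$$

This matches $N(3\mu\epsilon)$. ∎

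### Proof of Corollary 2

Uniform sampling gives $N(\lambda)\le\lceil L^2/\lambda^2\rceil$. Full summation or trigonometric interpolation gives $N(\lambda)\le2k+1$. For the converse, let $a$ have $N\le k/2$ nonzero entries with sum one.

In the first class, take $g_i=Le_i$, with $e_i$ the standard basis of $\mathbb R^n$. The squared error is $L^2(\|a\|^2-1/n)\ge L^2/(2N)$.

In the second class, let $\vartheta_i$ be the angle of point $i$, and take $g_i=Lk^{-1/2}(\cos m\vartheta_i,\sin m\vartheta_i)_{m=1}^k$. With $\hat a_m:=\sum_ia_i\exp(\mathrm im\vartheta_i)$, the squared error is $(L^2/k)\sum_{m=1}^k|\hat a_m|^2$. The Hermitian matrix $(\hat a_{m-m'})_{0\le m,m'\le k}$ has trace $k+1$ and rank at most $N$. Bounding its squared Frobenius norm from both sides gives

$$\frac{(k+1)^2}N\le(k+1)\Big(1+2\sum_{m=1}^k|\hat a_m|^2\Big).$$

So the squared error is at least $L^2/(4N)$.

In both cases, $N(\lambda)=\Theta(\min\{k,L^2/\lambda^2\})$ for $\lambda\le L$. Hence $\Phi=\Theta(k^{3/4}\sqrt\kappa)$, attained up to constants at $\lambda=L/\sqrt k\ge\mu$. Since $k\le k^{3/4}\sqrt\kappa$, Theorems 1 and 2 give the claim. ∎
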